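# Fixed-node energies of truncated Slater determinant expansions: an $N^{1/4}$ threshold for independent fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a real expansion in Slater determinants must be carried if it supplies only the nodes of a wave function and an arbitrary symmetric factor supplies the amplitude. For $N$ fermions in identical, confined, non-interacting fragments, we prove a threshold at excitation level $N^{1/4}$. Below it, the optimal fixed-node energy per fragment converges to that of the reference determinant. Above it, the limit is the exact energy. The basis is unrestricted, and the reference is a product over fragments whose nodes are nondegenerate outside a set of capacity zero. If these nodes satisfy two further regularity conditions and their fixed-node state is not an eigenfunction, then exciting up to $w$ fragments gains an energy of exact order $\min\{N,w^{4/3}N^{2/3}\}$. Furthermore, for fermions at fixed density with a periodic potential and a finite-range repulsion, $\exp(O(N^{1/4}\log N))$ determinants achieve any prescribed fixed-node error per particle. For real finite-range lattice Hamiltonians, polynomially many suffice.

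## 1 Introduction

A real fermionic wave function consists of a symmetric amplitude and an antisymmetric sign. Klus, Gelß, Nüske, and Noé [1] constructed universal kernels for both symmetry classes and showed that the antisymmetric Gaussian kernel is a Slater determinant. A model built from this kernel is therefore a linear combination of determinants, one for each data point. They left open how such models fare on large systems, where neural networks [2, 3] manage with comparatively few determinants.

Linear expansions by themselves scale badly. For independent molecules, configuration interaction (CI) with double excitations recovers a correlation energy that grows only like $\sqrt N$ [4]. Optimized non-orthogonal expansions are not size-consistent at fixed length [5]. Exponential lower bounds for approximation in norm are known for a particular Jastrow wave function [6] and for tensor powers of non-Gaussian states [7, 8].

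The usual remedy is to multiply the expansion by a nonnegative symmetric factor, which may be a Jastrow factor, a symmetric kernel model, or a neural network. The best energy attainable in this way is the *fixed-node energy*. It is the quantity computed by fixed-node diffusion Monte Carlo [9], and deep Jastrow factors come close to it [10]. Completeness results with few fixed determinants [11, 12] avoid this constraint by using complex symmetric factors, which also change the phase.

It is thus natural to ask how large an expansion must be to improve the fixed-node energy *per particle*. Size consistency in this setting has been studied numerically [13], but we know of no rigorous asymptotic result. Our main contributions are:

- For $m$ identical, confined, non-interacting fragments and a real product reference with nondegenerate nodes, we show that exciting $o(m^{1/4})$ fragments at a time removes no positive fraction of the fixed-node error (Theorem 3.4). Exciting $C_\varepsilon m^{1/4}$ fragments, in an unrestricted basis, reduces the error to $\varepsilon$ per fragment (Theorem 4.3). Coulomb potentials within the fragments are allowed.
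- If the reference nodes are regular in the sense of Definition 2.4 and their fixed-node state is not an eigenfunction, we prove that exciting up to $w$ fragments gains an energy of exact order $\min\{m,w^{4/3}m^{2/3}\}$ (Theorem 4.4).
- For extended systems at fixed density with a periodic potential and a finite-range repulsion, we construct expansions of length $\exp(C_\varepsilon N^{1/4}\log N)$ with fixed-node error at most $\varepsilon N$ (Theorem 5.1). For real finite-range lattice Hamiltonians, the length is polynomial (Proposition 5.2).

The exponent has a simple origin. If the fragments cross the reference nodes freely, about $\sqrt m$ of them lie within distance $m^{-1/2}$ of a node. The expansion must compensate for the parity of their signs. By a theorem of Aspnes, Beigel, Furst, and Rudich [14], doing so for most sign patterns requires degree $m^{1/4}$. We turn this into an energy estimate with Poincaré inequalities on small cubes, in the spirit of Dyson and Lenard [15]. The converse combines the classical sign representation of parity on an interval, also used in [14], with a multiscale localization.

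Section 2 introduces the setting. Lower bounds for the energy are derived in Section 3 and matching constructions in Section 4. Section 5 treats extended systems, and Section 6 discusses limitations and open problems.

## 2 Determinant expansions and fixed-node energies

We first define the fixed-node energy and the class of truncated expansions. All functions are real, and Sobolev functions with Dirichlet boundary conditions are extended by zero. We write $\pi$ for permutations, $\boldsymbol\pi$ for the constant, and $[t]=\min\{1,\max\{0,t\}\}$.

### 2.1 The fixed-node energy

Let $U$ be an open configuration space and $\mathcal R$ the Rayleigh quotient of a Schrödinger operator on $U$. Assume that both are invariant under a group of particle permutations.

**Definition 2.1 (Fixed-node energy).** For a continuous antisymmetric function $\Psi$, let
$$E_{\rm FN}(\Psi)=\inf\big\{\mathcal R(F):0\ne F\in C_c^\infty(U\cap\{\Psi\ne0\})\big\}.$$

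No symmetry needs to be imposed on $F$. Indeed, the function
$$\widetilde F=\operatorname{sgn}(\Psi)\Big(\sum_\pi (F\circ\pi)^2\Big)^{1/2}\tag{1}$$
is antisymmetric and satisfies $\mathcal R(\widetilde F)\le\mathcal R(F)$ by the Cauchy–Schwarz inequality. It is the product of $\Psi$ and a continuous, nonnegative, symmetric factor.

### 2.2 Independent fragments

A fragment consists of $n\ge2$ fermions in a bounded open set $B\subset\mathbb R^D$. Put $\Omega=B^n$ and $d=nD$. The energy of a fragment is
$$\mathcal E(u)=\int_\Omega|\nabla u|^2+vu^2 .$$
We assume that $v$ is symmetric and *infinitesimally form-bounded*. That is, for every $\varepsilon>0$ we have $\int|v|u^2\le\varepsilon\|\nabla u\|^2+C_\varepsilon\|u\|^2$ on $H_0^1(\Omega)$. This includes molecular Coulomb potentials for $D=3$. After adding a constant to $v$, we may assume that $\mathcal E$ is equivalent to the squared $H^1$ norm. Let $e_0$ be the antisymmetric ground state energy.

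The *reference* $\phi$ is a Slater determinant with smooth orbitals on $\mathbb R^D$. Let
$$Z=\{x\in\overline\Omega:\phi(x)=0\},\qquad \Sigma=\{x\in Z:\nabla\phi(x)=0\}.$$
Throughout, the nodes are assumed to be *nondegenerate*, by which we mean that $\Sigma$ has capacity zero. There are then smooth cutoffs with values in $[0,1]$ that vanish near $\Sigma$ and converge to $1$ in $H^1_{\rm loc}$. This holds, for example, if $\Sigma$ has finite $(d-2)$-dimensional Hausdorff measure. We set $e_\phi=E_{\rm FN}(\phi)$.

Now take $m$ copies in separate containers, with $n$ particles in each, so that $N=nm$. The configuration space is $\Omega^m$, and $x_b\in\Omega$ is the configuration of fragment $b$. The energy $\mathcal E_m$ is the sum of the $m$ fragment energies.

**Definition 2.2 (Truncated expansion).** Let $\mathcal T_w$ be the space of functions
$$\Psi(x)=\sum_{I\subset\{1,\dots,m\},\ |I|\le w}\chi_I(x_I)\prod_{b\notin I}\phi(x_b),$$
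where $\chi_I$ is continuous on $\mathbb R^{d|I|}$ and antisymmetric within each fragment. We define
$$E(m,w)=\inf_{\Psi\in\mathcal T_w}E_{\rm FN}(\Psi).$$

It holds that $me_0\le E(m,w)\le E(m,0)=me_\phi$. The constants $c,C>0$ below may depend on the fragment and the reference, but not on $m$ or $w$.

**Remark 2.3.** A determinant that retains all reference orbitals of fragment $b$ factors on $\Omega^m$ into $\phi(x_b)$ and a function of the other fragments. Hence CI expansions with at most $w$ excitations belong to $\mathcal T_w$. Conversely, every element of $\mathcal T_w$ is a locally uniform limit of finite expansions with at most $nw$ excitations. Close approximations have the same sign on any given compact subset of $\{\Psi\neq 0\}$. Thus $w$ agrees with the usual excitation level up to the factor $n$. Spin can be included by replacing $S_n$ with $S_{n_\uparrow}\times S_{n_\downarrow}$, provided this group is nontrivial.

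### 2.3 Neighborhoods of the nodes

Distances are measured in the maximum norm, and $\Gamma_\delta$ denotes the open $\delta$-neighborhood of a compact set $\Gamma$. We will use two elementary facts.

- **Covering.** The set $\Gamma_\delta$ is covered by open cubes of side $4\delta$ centered on $\Gamma$, which can be split into $C(d)$ families of disjoint cubes. To see this, take a maximal $\delta$-separated set of centers. The cubes lie in $\Gamma_{2\delta}$.
- **Poincaré inequality.** If $y$ vanishes on at least a fraction $\theta$ of a cube $Q$ of side $s$, in any dimension, then
$$\theta\int_Qy^2\le s^2\int_Q|\nabla y|^2.\tag{2}$$
Indeed, the variance of $y$ is at least $\theta$ times its mean square.

A cube in $\mathbb R^d$ is called *$\theta$-mixed* if each of the sets $\{\phi>0\}$ and $\{\phi<0\}$ fills at least a fraction $\theta$ of it. On $\Omega$, define
$$z=\operatorname{sgn}(\phi)\operatorname{dist}(\,\cdot\,,Z),\qquad \zeta_\delta=[2-|z|/\delta].$$
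Then $|\nabla z|\le1$, and $\zeta_\delta$ is symmetric, equals $1$ on $Z_\delta$, and vanishes outside $Z_{2\delta}$.

Let $V_0=H_0^1(\Omega\setminus Z)$, and define $\mathcal G\colon L^2\to V_0$ by $\mathcal E(\mathcal Gg,y)=\langle g,y\rangle$ for all $y\in V_0$. This Dirichlet problem has discrete spectrum with lowest eigenvalue $e_\phi$. By (1), it has an antisymmetric ground state $\psi_0$ with $\phi\psi_0\ge0$. We fix one and call it the *fixed-node state*.

**Definition 2.4 (Regular nodes).** The nodes of $\phi$ are *regular* if

1. for some $\theta>0$, all sufficiently small cubes centered on $Z$ are $\theta$-mixed, and
2. $\int_{Z_\delta}|\nabla\mathcal Gg|^2\le C\delta\|g\|^2$ for all $\delta>0$ and $g\in L^2$.

Regularity is needed only in Theorems 3.5 and 4.4. For regular nodes, applying (2) to the restrictions of $\mathcal Gg$ to $\{\pm\phi>0\}$ gives
$$\int_{Z_\delta}(\mathcal Gg)^2\le C\delta^3\|g\|^2,\qquad \|\zeta_\delta\mathcal Gg\|_{H^1}^2\le C\delta\|g\|^2.\tag{3}$$

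**Example 2.5.** Let $n=2$, let $B$ be a cube, and let $\phi=k_a(\,\cdot\,,r')$ be the antisymmetric Gaussian kernel of [1] with bandwidth $\sigma$ and $r_1'\ne r_2'$. Up to a positive factor,
$$\phi(r_1,r_2)=\sinh\frac{(r_1-r_2)\cdot(r_1'-r_2')}{2\sigma^2}.$$
The nodes form a hyperplane, so the first condition holds with $\theta=\frac12$.

Suppose that $\|vu\|\le C\|u\|_{H^1}$, which is true for bounded potentials and for Coulomb potentials with $D=3$. Both components of $\Omega\setminus Z$ are convex. Hence $\mathcal G$ maps $L^2$ boundedly into $H^2$ of each component [16, Theorem 3.2.1.2]. The trace inequality for $\nabla\mathcal Gg$ then yields the second condition.

Now take $B=(0,\boldsymbol\pi)^2$ and $v=0$, and let $r_1'-r_2'$ have irrational slope. Eigenfunctions on $\Omega$ are trigonometric polynomials, and the nodal hyperplane is dense modulo their period lattice. No eigenfunction can vanish on it, so $\psi_0$ is not an eigenfunction on $\Omega$. △

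## 3 Truncated expansions and their nodal domains

In this section, we show that the nodal domains of a truncated expansion keep most fragments away from the reference nodes. We assume that $w\ge1$.

### 3.1 An exclusion estimate

**Lemma 3.1 ([14]).** *Let $p$ be a real polynomial of degree at most $w$ in $\nu\ge36w^2$ variables. Then $s_1\cdots s_\nu\,p(s)\le0$ for at least a quarter of all $s\in\{\pm1\}^\nu$.*

*Proof.* We recall the argument. Put $t=\lfloor(\nu-w-1)/2\rfloor$. If there were fewer than $\sum_{i\le t}\binom\nu i$ such points, a nonzero multilinear polynomial $q$ of degree at most $t$ would vanish on all of them. The function $s_1\cdots s_\nu\,pq^2$ would then be nonnegative and not identically zero. But its sum over the cube is zero, since $\deg(pq^2)<\nu$. Finally,
$$2^{-\nu}\sum_{i\le t}\binom\nu i\ge\frac12-\frac{w/2+1}{\sqrt\nu}\ge\frac14.\qquad\square$$

**Lemma 3.2.** *Let $\Psi\in\mathcal T_w$ and $\nu=\lceil36w^2/\theta\rceil$. Let $\nu$ fragments be independent and uniformly distributed in $\theta$-mixed cubes, and fix the others. Then each of the events $\Psi\le0$ and $\Psi\ge0$ has probability at least $1/8$.*

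*Proof.* A uniform point $x_b$ in a $\theta$-mixed cube can be sampled as follows. With probability $2\theta$, call $b$ *active*. In this case, draw uniform points $x_b^\pm$ from the parts of the cube where $\pm\phi>0$, draw a fair sign $s_b$, and set $x_b=x_b^{s_b}$. Otherwise, draw $x_b$ from the remaining part of the uniform measure.

The number of active fragments is binomial with mean at least $72w^2$. By Chebyshev's inequality, it is at least $36w^2$ with probability at least $1/2$.

Condition on everything except the signs. The quotient $\Psi/\prod_{b\text{ active}}\phi(x_b)$ is a sum of functions of at most $w$ signs, hence a polynomial of degree at most $w$. The denominator has sign $\prod_b s_b$. Now apply Lemma 3.1 to $\Psi$ and to $-\Psi$. □

For a normalized $F\in C_c^\infty(\Omega^m)$, let $\rho$ be the average over $b$ of the marginals of $F^2$ in $x_b$. Define $\tau$ in the same way from $|\nabla_bF|^2$, and put $u=\sqrt\rho$. The Cauchy–Schwarz inequality gives $|\nabla u|^2\le\tau$, as in [17]. Moreover,
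$$\frac{\mathcal E_m(F)}m=\mathcal E(u)+X,\qquad X=\int(\tau-|\nabla u|^2)\ge0.\tag{4}$$

**Proposition 3.3.** *Let $\Psi\in\mathcal T_w$, and let $F$ as above be supported in $\{\Psi\ne0\}$. If all cubes of side $4\delta$ centered on a compact set $\Gamma\subset Z$ are $\theta$-mixed, then*
$$\int_{\Gamma_\delta}\rho\le C(d,\theta)\,w^2\Big(\frac1m+\delta^2\int_{\Gamma_{2\delta}}\tau\Big).$$

*Proof.* Consider one family of disjoint cubes from the covering of $\Gamma_\delta$, and let $O$ be its union. Partition $\mathbb R^{dm}$ into cells according to which cube, if any, contains each $x_b$. Suppose that $M$ fragments lie in $O$ on a given cell. Form $\lfloor M/\nu\rfloor$ disjoint groups of $\nu$ such fragments, with $\nu$ as in Lemma 3.2.

Fix all coordinates outside one group. The remaining coordinates range over a cube of side $4\delta$. By Lemma 3.2, each of the smooth functions $F1_{\{\pm\Psi>0\}}$ vanishes on at least an eighth of this cube. We apply (2) to both functions, integrate over the fixed coordinates, and sum over the groups:
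$$\Big(\frac M\nu-1\Big)\int_{\rm cell}F^2\le128\,\delta^2\int_{\rm cell}\sum_{b:\,x_b\in O}|\nabla_bF|^2.$$
Summing over the cells yields
$$\frac m\nu\int_O\rho-1\le128\,\delta^2m\int_O\tau.$$
It remains to add these estimates for the $C(d)$ families. □

### 3.2 Lower bounds for the energy

**Theorem 3.4.** *In the setting of Section 2.2, if $w=o(m^{1/4})$, then $E(m,w)/m\to e_\phi$ as $m\to\infty$.*

*Proof.* Choose normalized test functions $F_m$ with $\mathcal E_m(F_m)\le E(m,w)+1$. By (4), the associated functions $u_m$ are bounded in $H_0^1(\Omega)$, and $\int\tau_m\le C$. Pass to a subsequence that realizes $\liminf E(m,w)/m$ and along which $u_m\to u$ weakly in $H^1$ and strongly in $L^2$. Then $\|u\|=1$ and $\mathcal E(u)\le\liminf E(m,w)/m$. It suffices to prove that $u\in V_0$.

Let $\Gamma$ be a compact patch of the smooth hypersurface $(Z\setminus\Sigma)\cap\Omega$. Small cubes centered on $\Gamma$ are $\frac14$-mixed. Integration along normal segments and Proposition 3.3 give
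$$\int_\Gamma u_m^2\,dS\le C\Big(\frac1\delta\int_{\Gamma_\delta}\rho_m+\delta\int\tau_m\Big)\le Cw^2\Big(\frac1{m\delta}+\delta\Big).$$
For $\delta=m^{-1/2}$, the right-hand side tends to zero. Thus $u$ has zero trace on $(Z\setminus\Sigma)\cap\Omega$.

Approximate $u$ in $H^1$ by $\min\{u,g\}$ with $0\le g\in C_c^\infty(\Omega)$, and then multiply by the cutoffs that vanish near $\Sigma$. The resulting functions have compact support in $\Omega\setminus\Sigma$ and zero trace on $Z$. They belong to $V_0$, and hence so does $u$. □

For regular nodes, the same estimate gives a rate.

**Theorem 3.5.** *If, in addition, the nodes are regular, then for all $m,w\ge1$,*
$$me_\phi-E(m,w)\le Cw^{4/3}m^{2/3}.$$

*Proof.* Let $F$ be a normalized test function with $\mathcal E_m(F)\le me_\phi$. Write $u=y+s$, where $y\in V_0$ and $s$ is $\mathcal E$-orthogonal to $V_0$. Put
$$R=X+\big(\mathcal E(y)-e_\phi\|y\|^2\big)+\mathcal E(s).$$
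All three terms are nonnegative. Since $\|y\|^2\ge1-2\|s\|$, equation (4) implies
$$e_\phi-\mathcal E_m(F)/m\le2e_\phi\|s\|-R.\tag{5}$$

We first bound $T=\int_{Z_{2\delta}}\tau$ for small $\delta$. Let $y_0$ be the component of $y$ in the lowest Dirichlet eigenspace. The spectral gap gives $\mathcal E(y-y_0)\le CR$. Moreover, $y_0=e_\phi\mathcal Gy_0$, and $\|y_0\|\le1$ because $\mathcal E(y)\le e_\phi$. Writing $u=y_0+(y-y_0)+s$ and using Definition 2.4, we obtain
$$T\le C(R+\delta).\tag{6}$$

Next, we bound $\|s\|$ by duality. For $\|g\|=1$, the functional $\Lambda=\langle g,\cdot\rangle-\mathcal E(\mathcal Gg,\cdot)$ vanishes on $V_0$, and $\Lambda(s)=\langle g,s\rangle$. Since $s-\zeta_{\delta/2}u\in V_0$,
$$\langle g,s\rangle=\langle g,\zeta_{\delta/2}u\rangle-\mathcal E(\zeta_\delta\mathcal Gg,\zeta_{\delta/2}u).$$
By (3) and Proposition 3.3 with $\Gamma=Z$, it follows that
$$\|s\|^2\le C\Big(\frac1\delta\int_{Z_\delta}\rho+\delta T\Big)\le Cw^2\Big(\frac1{m\delta}+\delta T\Big).$$

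Together with (6), this bounds the right-hand side of (5) by
$$\frac{Cw}{\sqrt{m\delta}}+Cw\sqrt{\delta(R+\delta)}-R\le C\Big(\frac w{\sqrt{m\delta}}+w^2\delta\Big).$$
Choosing $\delta$ to be a small constant times $(w^2m)^{-1/3}$ completes the proof. □

## 4 Expansions with large nodal domains

We now construct expansions that attain these bounds. They are positive whenever the number of fragments on the wrong side of the reference nodes lies in a prescribed window. A suitable amplitude then confines the system to that window.

### 4.1 Signs and localization

We call a compact set $K\subset\Omega$ *admissible* if $K\cap\pi(K)=\emptyset$ for all odd $\pi$. An example is $\{\psi\ge\delta\}$, where $\psi\in C_c^\infty(\Omega)$ is antisymmetric and $\delta>0$. For an integer $c$ and $\eta>0$, define the window
$$W(c,w,\eta)=\big\{x\in\Omega^m:\ \#\{b:z(x_b)\le-\eta\}\ge c,\ \ \#\{b:z(x_b)<\eta\}\le c+w\big\}.$$
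This set is relatively closed in $\Omega^m$.

**Lemma 4.1.** *If $K$ is admissible, there is a $\Psi\in\mathcal T_w$ that is positive on $K^m\cap W(c,w,\eta)$. In particular, $E(m,w)\le\mathcal R(F)$ for every nonzero $F\in H^1$ supported in this set.*

*Proof.* Let $d_+$ and $d_-$ be the distances to the unions of the even and the odd images of $K$, respectively. The function $s=(d_--d_+)/(d_-+d_+)$ is continuous, antisymmetric, and equal to $1$ on $K$. Define
$$g=|\phi|+\big(\eta-\operatorname{dist}(\,\cdot\,,Z)\big)_+,\qquad \alpha=\frac{sg+\phi}2,\qquad \beta=\frac{sg-\phi}2.$$
Then $\alpha$ and $\beta$ are antisymmetric and $\alpha-\beta=\phi$. On $K$, we have
$$\alpha,\beta\ge0,\qquad\alpha+\beta>0,\qquad\alpha=0\ \text{ if } z\le-\eta,\qquad\beta=0\ \text{ if } z\ge\eta.\tag{7}$$

The polynomial
$$P(t)=(-1)^c\prod_{i=1}^w\big(c+i-\tfrac12-t\big)=\sum_{j=0}^wp_j\binom tj\tag{8}$$
has sign $(-1)^t$ at the integers $t\in[c,c+w]$. Set
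$$\Psi=\sum_{I\subset\{1,\dots,m\}}(-1)^{|I|}P(|I|)\prod_{b\in I}\beta(x_b)\prod_{b\notin I}\alpha(x_b).$$
On $K^m\cap W(c,w,\eta)$, property (7) shows that only sets with $c\le|I|\le c+w$ contribute. Their terms are nonnegative and at least one is positive.

Finally, $\binom{|I|}j$ counts the subsets of $I$ of size $j$. Exchanging the order of summation gives
$$\Psi=\sum_{|I|\le w}p_{|I|}\prod_{b\in I}\big(-\beta(x_b)\big)\prod_{b\notin I}\phi(x_b)\in\mathcal T_w.\tag{9}$$
The last assertion follows because $K^m\cap W(c,w,\eta)$ is compact. □

The number of fragments with $z<0$ is discontinuous, so it cannot be confined directly at finite kinetic energy. The next lemma resolves this difficulty. Its proof is given in Appendix A.

**Lemma 4.2.** *Let $f\in H_0^1(\Omega)$ be normalized, and let $\ell\in\mathbb N$ and $A>0$ satisfy*
$$\int_{Z_t}f^2\le At\qquad\text{for }0<t\le\frac{2\ell^2}{mA}.\tag{10}$$
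*Let $\lambda=2^{-j_*}\ell^2\le\ell^{-4}/2$ with $j_*\in\mathbb N$, and put $\eta=\lambda/(mA)$. Then there are an integer $c$ and a locally Lipschitz function $0\le J\le1$ with bounded gradient, vanishing outside $W(c,56\ell,\eta)$, such that*
$$\mathcal R(Jf^{\otimes m})\le\frac{m\mathcal E(f)+C(mA)^2\ell^{-4}}{1-2\lambda^3}.$$
*The constant $C$ is absolute.*

### 4.2 Convergence to the exact energy

**Theorem 4.3.** *In the setting of Section 2.2, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following hold for all $m\ge2$.*

1. *If $w\ge C_\varepsilon m^{1/4}$, then $E(m,w)\le m(e_0+\varepsilon)$.*
2. *There is a linear combination $\Psi$ of at most $\exp(C_\varepsilon m^{1/4}\log m)$ products of fragment determinants, with continuous orbitals, such that $E_{\rm FN}(\Psi)\le m(e_0+\varepsilon)$.*

*Proof.* Choose an antisymmetric $\psi\in C_c^\infty(\Omega\setminus\Sigma)$ with $\mathcal R(\psi)<e_0+\varepsilon/2$. An odd permutation exchanges the positive and negative parts of $\psi$, so $\mathcal R(\psi_+)=\mathcal R(\psi)$. For small $\delta$, the normalized multiple $f$ of $(\psi-\delta)_+$ therefore satisfies $\mathcal E(f)<e_0+\varepsilon/2$.

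The function $f$ is bounded and supported in the admissible set $K=\{\psi\ge\delta\}$, which does not meet $\Sigma$. Thus (10) holds for all $t$ with some fixed $A$.

Let $\ell$ be a sufficiently large constant times $m^{1/4}$, rounded up, and take the largest $\lambda$ allowed in Lemma 4.2. Then $\mathcal R(Jf^{\otimes m})\le m(e_0+\varepsilon)$ and $\eta\ge c_\varepsilon m^{-2}$. Lemma 4.1 with $w=56\ell$ proves the first statement.

For the second statement, let $K'$ be the closed $h_0$-neighborhood of $K$, with $h_0$ so small that $K'$ is admissible. Construct $\alpha$ and $\beta$ for $K'$ and $\eta/2$. Let $\mathcal I$ denote multilinear interpolation on the grid $h\mathbb Z^d$, where $h=\min\{h_0,\eta/2\}$. Interpolated values are convex combinations of values within distance $h$, so $\mathcal I\alpha$ and $\mathcal I\beta$ satisfy (7) on $K$. We may use them in place of $\alpha$ and $\beta$.

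The operator $\mathcal I$ is a tensor power of a one-particle operator. Hence $\mathcal I\phi$ is again one determinant. On $\Omega$, the function $\mathcal I\beta$ is a combination of at most $Ch^{-d}$ determinants of hat functions. By (9), the total number of terms is at most $(1+Cmh^{-d})^{56\ell}$. □

### 4.3 The exact order of the energy gain

**Theorem 4.4.** *In the setting of Section 2.2, assume that the nodes are regular and that $\psi_0$ is not an eigenfunction of $-\Delta+v$ on $\Omega$. Then, for all $m,w\ge1$,*
$$c\min\{m,w^{4/3}m^{2/3}\}\le me_\phi-E(m,w)\le C\min\{m,w^{4/3}m^{2/3}\}.$$

*Proof.* The upper bound follows from Theorem 3.5 and $E(m,w)\ge me_0$. By monotonicity, it suffices to prove the lower bound for $w\le m^{1/4}$.

*Step 1: Moving the nodes of one fragment.* Let $q=\mathcal E-e_\phi\langle\cdot,\cdot\rangle$, and scale $\psi_0$ so that $u_0=(\psi_0)_+$ is normalized. The functional $q(\psi_0,\cdot)$ vanishes on $V_0$ but not on $H_0^1(\Omega)$. Hence there is an antisymmetric $\xi\in C_c^\infty(\Omega\setminus\Sigma)$ with $q(\psi_0,\xi)=-1$. For small $a>0$, put
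$$\psi_a=\psi_0+\kappa a\,\zeta_a\xi,\qquad f_a=(\psi_a)_+.$$

We have $q(\psi_0,\zeta_a\xi)=-1$, since $(1-\zeta_a)\xi\in V_0$. The set $Z_t\cap\operatorname{supp}\xi$ has volume $O(t)$, so $\|\zeta_a\xi\|_{H^1}^2\le C/a$. Fixing a sufficiently small $\kappa>0$, we obtain
$$q(f_a)=\tfrac12q(\psi_a)\le-\kappa a+C\kappa^2a\le-\tfrac12\kappa a.\tag{11}$$
The difference $f_a-u_0$ vanishes outside $Z_{2a}$. Definition 2.4 and (3) give
$$\|f_a-u_0\|^2\le Ca^3,\qquad\|f_a-u_0\|_{H^1}^2\le Ca,\qquad\int_{Z_t}f_a^2\le Ca^2t\quad(t\le a).\tag{12}$$
Moreover, $f_a$ is an $H^1$ limit of functions $f'=(\psi'-\delta)_+$, where $\psi'\in C_c^\infty(\Omega)$ is antisymmetric. Each $f'$ is supported in an admissible set.

*Step 2: Large $w$.* Put $\ell=\lfloor w/56\rfloor$ and $a=\epsilon(\ell^4/m)^{1/3}$, where $\epsilon$ is a small constant. We apply Lemma 4.2 to $f=f_a/\|f_a\|$ with $A=C_1a^2$. By (12), condition (10) holds if
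$$\frac{2\ell^2}{mA}=\frac{2a}{C_1\epsilon^3\ell^2}\le a,$$
which is the case for $\ell\ge\ell_0(\epsilon)$.

Keeping $J$ fixed, approximate $f_a$ by the functions $f'$ and use Lemma 4.1. Then let $\lambda\to0$. With (11), this yields
$$E(m,w)\le me_\phi-\tfrac14\kappa ma+C\epsilon^3ma.$$
For sufficiently small $\epsilon$, this is the required bound for all $w$ larger than a constant.

*Step 3: Bounded $w$.* It remains to treat $w=1$. Let $a=\epsilon m^{-1/3}$, $y=\min\{u_0,f_a\}$, and $g=f_a-y$. The functions $g$ and $y-u_0$ vanish outside $Z_{2a}$ and satisfy the first two bounds in (12). Since $q(u_0)=0$, estimate (3) shows that

- $\|y\|^2-1$, $\langle y,g\rangle$, and $\|g\|^2$ are $O(a^3)$;
- $q(y)$ and $q(y,g)$ are $O(a)$.

Rescale $y$, $g$, and $f_a$ by a common factor so that $\|y\|=1$, and set
$$F_m=y^{\otimes m}+\sum_{b=1}^mg(x_b)\prod_{b'\ne b}y(x_{b'})=y\otimes F_{m-1}+g\otimes y^{\otimes(m-1)}.$$
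Both $\|F_m\|^2$ and $\langle F_m,y^{\otimes m}\rangle$ are $1+O(ma^3)$. By symmetry among the fragments,
$$\frac{\mathcal E_m(F_m)-e_\phi\|F_m\|^2}m=q(y)\|F_{m-1}\|^2+2q(y,g)\langle F_{m-1},y^{\otimes(m-1)}\rangle+q(g).$$
The right-hand side equals $q(f_a)+O(ma^4)$. Thus $\mathcal R(F_m)\le me_\phi-cm^{2/3}$ for small $\epsilon$.

Finally, approximate $f_a$ by $f'$, supported in an admissible set $K$, and $y$ by $\min\{u',f'\}$. Here $u'\ge0$ is a smooth approximation of $u_0$ with compact support in $\Omega\cap\{\phi>0\}$. The corresponding approximation of $F_m$ is supported in $K^m\cap W(0,1,\eta)$ for some $\eta>0$. Lemma 4.1 therefore gives $E(m,1)\le\mathcal R(F_m)$. □

**Example 4.5.** Consider $m$ copies of the two fermions in a square from Example 2.5. By Remark 2.3, the optimal fixed-node energy with single and double excitations, in an unrestricted basis, lies between $E(m,2)$ and $E(m,1)$. The gain over the Gaussian reference is thus of exact order $N^{2/3}$, and the fraction of the fixed-node error that is removed decays like $N^{-1/3}$. △

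## 5 Applications

The construction also applies to systems that do not split into independent parts, because their energy per particle can be approximated with large fragments.

### 5.1 Interacting fermions in a box

Consider $N$ spinless fermions in $(0,L)^D$, $L\in\mathbb N$, with Dirichlet boundary conditions and Hamiltonian
$$\mathcal H=\sum_{i=1}^N\big(-\Delta_i+V(r_i)\big)+\sum_{i<j}V_{\rm int}(r_i-r_j).$$
Let $E_0(L)$ be its ground state energy.

**Theorem 5.1.** *Let $V$ be $\mathbb Z^D$-periodic, and let $V_{\rm int}\ge0$ be even and compactly supported. Assume that both are infinitesimally form-bounded on $\mathbb R^D$ and that $N=N(L)$ satisfies $N/L^D\to\rho_0>0$. For every $\varepsilon>0$ and all sufficiently large $L$, there is a real linear combination $\Psi$ of at most $\exp(C_\varepsilon N^{1/4}\log N)$ Slater determinants such that*
$$E_{\rm FN}(\Psi)\le E_0(L)+\varepsilon N.$$

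*Proof.* Placing particles in disjoint translates of a smooth bump, at density at most $5\rho_0$, costs a bounded energy per particle. Also $\mathcal H\ge-CN$. Hence $e=\liminf E_0(L)/N$ is finite.

Let $\varepsilon$ be small, and let the integer $R$ exceed the range of $V_{\rm int}$. Choose $L_0$ such that $n=N(L_0)\geq 2$ satisfies
$$E_0(L_0)\le n(e+\varepsilon),\qquad \frac n{(L_0+R)^D}\ge(1-\varepsilon)\rho_0.$$
Reserve a slab of width $\varepsilon L$ in the box. For large $L$, the rest of the box contains $m=\lfloor(1-3\varepsilon)N/n\rfloor$ integer translates of $(0,L_0)^D$, at distance at least $R$ from each other and from the slab. Put $n$ particles in each cube. At most $4\varepsilon N$ particles remain, and we put them into disjoint bumps in the slab at a cost of $C\varepsilon N$.

The cubes are identical independent fragments. As reference, take the Vandermonde determinant in the first coordinates of the particles. Its nodes are nondegenerate, since the singular set lies in finitely many subspaces of codimension two. Apply Theorem 4.3(2).

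Multiply the orbitals of each fragment by a continuous function that is positive in its cube and zero elsewhere. This does not change any signs on $\Omega^m$. Adjoin the bumps and antisymmetrize. Each term becomes one $N$-particle determinant, and
$$E_{\rm FN}(\Psi)\le m\big(E_0(L_0)+\varepsilon\big)+C\varepsilon N\le E_0(L)+C'\varepsilon N.$$
Since $C'$ does not depend on $\varepsilon$, the result follows. □

### 5.2 Lattice fermions

On a lattice, a wave function can change sign without passing through zero. The obstruction of Section 3 disappears, and a bounded excitation level suffices.

Consider a cube of $M$ sites in $\mathbb Z^D$, with a fixed number of orbitals per site. Let $H$ be a sum of one term per site, each of bounded norm and range, number-conserving, and real symmetric in the occupation basis. The Hubbard model with a chemical potential is an example. Let $E_0$ be the lowest eigenvalue over all particle numbers.

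**Proposition 5.2.** *For such an $H$ and $0<\varepsilon<1$, there are a real linear combination $\Psi$ of at most $C_\varepsilon M^{C/\sqrt\varepsilon}$ Slater determinants and a function $J\ge0$ of the occupation numbers such that $J\Psi$ has energy at most $E_0+\varepsilon M$.*

*Proof.* Cut the lattice along a grid of spacing $L_0$, and order the orbitals block by block. The terms joining different blocks have total norm at most $CM/L_0$. Choose real block ground states $\psi_b$ with definite particle numbers. Their product $\psi$ has energy at most $E_0+CM/L_0$.

For each block, choose a real determinant $\phi_b$ with the same particle number and no vanishing amplitude. A Vandermonde orbital matrix provides one. Let $Y$ count the blocks with $\phi_b\psi_b<0$, and put
$$J_i=\cos\big(\tfrac{\boldsymbol\pi}2[\,|Y/\ell-i|\,]\big),\qquad i\in\mathbb Z,$$
where $\ell\in\mathbb N$. Since $\sum_iJ_i^2=1$, the entries of $H-\sum_iJ_iHJ_i$ are
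$$\tfrac12H(x,y)\sum_i\big(J_i(x)-J_i(y)\big)^2.$$
Each local term changes $Y$ by $O(1)$ and has $O(1)$ nonzero entries per row. This matrix therefore has norm at most $CM/\ell^2$. Hence some $F=J_i\psi$ has energy at most $E_0+CM(1/L_0+1/\ell^2)$.

Let $P$ be the polynomial (8) for $c=(i-1)\ell$ and $w=2\ell$. Then $\Psi=P(Y)\prod_b\phi_b$ has the sign of $F$ wherever $F\ne0$, so $F=J\Psi$ with $J\ge0$. The function $P(Y)$ is a sum of functions of at most $2\ell$ blocks. Thus $\Psi$ is a combination of at most $C(L_0,\ell)M^{2\ell}$ determinants. Take $L_0$ of order $1/\varepsilon$ and $\ell$ of order $1/\sqrt\varepsilon$. □

## 6 Conclusion

For identical independent fragments and a real product reference with nondegenerate nodes, the fixed-node energy per fragment passes from its reference value to the exact value at excitation level $N^{1/4}$. A fixed truncation level yields no extensive improvement, however flexible the symmetric factor is. On the other hand, a subexponential number of determinants removes all but an arbitrarily small error per particle. The latter statement also holds for the interacting systems of Theorem 5.1.

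Our lower bounds concern the excitation level relative to one real product reference. We have not shown that arbitrary selected or non-orthogonal expansions need $\exp(cN^{1/4})$ terms. Complex or delocalized references and long-range Coulomb interactions between fragments are also open.

The constructions are existence results. They use orbitals that are refined as the system grows and an amplitude that depends on a collective variable of all fragments. Whether kernel methods or neural networks can learn such pairs of signs and amplitudes efficiently and stably is a question for future work.

## A Proof of Lemma 4.2

Regard the $x_b$ as independent random variables with density $f^2$, and write $z_b=z(x_b)$. All statements about gradients hold almost everywhere. For $0\le j\le j_*$, put
$$\lambda_j=2^{-j}\ell^2,\qquad\sigma_j=\frac{\lambda_j}{mA},\qquad t_j=2^{-j/16}\ell,$$
so that $\lambda_{j_*}=\lambda$ and $\sigma_{j_*}=\eta$.

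### A.1 Smoothing the count

Define
$$S_j=\sum_b\Big[\frac{1-z_b/\sigma_j}2\Big],\qquad M_j=\#\{b:|z_b|<2\sigma_j\},\qquad\gamma_j=\Big[\sum_b\zeta_{\sigma_j}(x_b)-2\Big].$$
By (10), we have $\mathbb EM_j\le2\lambda_j$. If $M_j\le2$, then $\gamma_j=0$. If $\gamma_j<1$, then at most two fragments satisfy $|z_b|\le\sigma_j$.

Let $D_j=S_{j+1}-S_j$. Only fragments with $|z_b|<\sigma_j$ contribute to $D_j$. The contribution of one fragment to $S_j$ is monotone in $j$, with total variation at most $1/2$. Considering the first index with $\gamma_j<1$, we conclude that
$$\sum_{j<j_*:\ \gamma_j<1}|D_j|\le1.\tag{13}$$

With $\operatorname{soft}_t(s)=\operatorname{sgn}(s)(|s|-t)_+$, set
$$X_j=\mathbb ED_j+\operatorname{soft}_{t_j}(\gamma_jD_j-\mathbb ED_j),\qquad Y=S_0+\sum_{j<j_*}X_j.$$
Since $|X_j-\gamma_jD_j|\le t_j$ and $\sum_jt_j\le24\ell$, inequality (13) gives the pointwise bound
$$|Y-S_{j_*}|\le25\ell.\tag{14}$$

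### A.2 The gradient estimate

We claim that
$$\mathbb E|\nabla Y|^2\le C(mA)^2\ell^{-2}.\tag{15}$$
This bound holds for $S_0$, since $|\nabla S_0|^2\le M_0/\sigma_0^2$.

By (13), we have $|D_j|\le1$ wherever $\nabla\gamma_j\ne0$. It follows that $|\nabla X_j|^2\le C\sigma_j^{-2}M_j1_{\mathcal A_j}$, where
$$\mathcal A_j=\{M_j\ge3,\ |D_j-\mathbb ED_j|\ge t_j-1\}.$$
Writing $M_j$ as a sum of indicators yields
$$\mathbb E|\nabla X_j|^2\le C\sigma_j^{-2}\lambda_j\sup_{x_1}\mathbb P(\mathcal A_j\mid x_1).\tag{16}$$

We bound the conditional probability in two ways.

- At least two of the other fragments must lie in $Z_{2\sigma_j}$. This has probability at most $2\lambda_j^2$. If $2^j\ge\ell^8$, this is at most $2\cdot2^{-3j/2}$.
- Let $D_j'$ be the centered contribution of the other fragments to $D_j$. On $\mathcal A_j$, we have $|D_j'|+2\ge t_j$. The independent summands of $D_j'$ are bounded by $1$ and have total variance at most $\lambda_j$. Rosenthal's inequality [18] therefore gives $\mathbb E|D_j'|^{24}\le C(\lambda_j^{12}+\lambda_j)$, and the probability is at most $C\big((1+\lambda_j)/t_j^2\big)^{12}$. If $2^j<\ell^8$, then $(1+\lambda_j)/t_j^2\le2\cdot2^{-j/8}$, so this is at most $C2^{-3j/2}$.

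Since $\sigma_j^{-2}\lambda_j=2^j(mA)^2\ell^{-2}$, the right-hand side of (16) is at most $C2^{-j/2}(mA)^2\ell^{-2}$. The triangle inequality in $L^2$ proves (15).

The first of the two bounds also gives, for $\gamma=\gamma_{j_*}$,
$$\mathbb E|\nabla\gamma|^2\le C\eta^{-2}\lambda^3=C(mA)^2\lambda\le C(mA)^2\ell^{-4}.\tag{17}$$

### A.3 A partition of unity

Define
$$J_i=\cos\big(\tfrac{\boldsymbol\pi}2\gamma\big)\cos\big(\tfrac{\boldsymbol\pi}2[\,|Y/\ell-i|\,]\big)\quad(i\in\mathbb Z),\qquad J_*=\sin\big(\tfrac{\boldsymbol\pi}2\gamma\big).$$
Only finitely many of these functions are nonzero, and their squares sum to $1$. For $F=f^{\otimes m}$, the IMS localization identity [19] reads
$$\sum_i\mathcal E_m(J_iF)+\mathcal E_m(J_*F)=m\mathcal E(f)+\mathbb E\Big(\sum_i|\nabla J_i|^2+|\nabla J_*|^2\Big).$$
By (15) and (17), the last term is at most $C(mA)^2\ell^{-4}$. Furthermore, $\mathcal E_m(J_*F)\ge0$ and
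$$\sum_i\|J_iF\|^2\ge1-\mathbb P(M_{j_*}\ge3)\ge1-2\lambda^3.$$
Hence some $J=J_i$ satisfies the claimed bound on the Rayleigh quotient.

It remains to check the support. Where $J_i\ne0$, inequality (14) gives $|S_{j_*}-i\ell|\le26\ell$. Moreover,
$$\#\{b:z_b\le-\eta\}\le S_{j_*}\le\#\{b:z_b<\eta\},$$
and the two counts differ by at most $2$ because $\gamma<1$. Both therefore lie within $28\ell$ of $i\ell$. Thus $J$ vanishes outside $W(c,56\ell,\eta)$ with $c=(i-28)\ell$. □
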